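# Tiered Reinforcement Learning without Pessimism: Certainty Equivalence Is a Universal Exploiter

Claude

*Autonomous unpublished manuscript*

## Abstract

In tiered reinforcement learning, an online algorithm $\mathrm{Alg}^O$ collects data from risk-tolerant users, and an exploitation algorithm $\mathrm{Alg}^E$ uses these data to serve risk-averse users. Existing constant-regret guarantees for $\mathrm{Alg}^E$ assume that $\mathrm{Alg}^O$ behaves in a prescribed way. We ask whether one exploiter can be *universal*: can it have constant regret behind every $\mathrm{Alg}^O$ for which constant regret is possible at all?

Pessimistic algorithms cannot. We prove that plain certainty equivalence, which plans in the empirical model with no bonus, is universal for tabular MDPs with unknown rewards and a strict reward bound. For every data-collection algorithm, it attains every rate that an exploiter designed for that algorithm attains on all instances. The loss is an instance-dependent constant, with no factor depending on the number of episodes. This constant must be exponential in the size of the MDP, for any exploiter. When the rewards are known, no universal exploiter exists in general, but a smoothed planner is universal outside a null set of MDPs.

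## 1 Introduction

Many services experiment on one group of users and protect another. Volunteers try new treatments before other patients do, and beta testers see new recommendations before paying customers. Huang et al. (2022) model this by the following protocol.

> **Framework 1 (Tiered RL).** Start with the empty dataset $D_1$. For $k=1,2,\dots$:
> 1. From $D_k$, $\mathrm{Alg}^O$ chooses a policy $\pi_k^O$ and $\mathrm{Alg}^E$ chooses a policy $\pi_k^E$.
> 2. Both policies are run in the same unknown MDP.
> 3. The trajectory of $\pi_k^O$ is appended to $D_k$ to form $D_{k+1}$.

They prove that pessimistic value iteration, used as $\mathrm{Alg}^E$, has regret bounded independently of the number of episodes $K$. Their hypothesis is that $\mathrm{Alg}^O$ has regret $O(\log k)$ with probability $1-k^{-\alpha}$, for some $\alpha>1$.

In practice, the team serving the protected users may not control the experiments. The experimenter may pause, restart, or stop testing an option because of what it has seen. Some such behavior makes constant regret impossible. Other behavior permits it, apparently only for an exploiter designed around that behavior. This leads to our question:

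**Is there a single $\mathrm{Alg}^E$ that has constant regret behind every $\mathrm{Alg}^O$ for which some exploiter does?**

Our **first contribution** is to formulate this property, universality, and to show that pessimism lacks it (Sec. 3). There is an $\mathrm{Alg}^O$ with logarithmic regret that permits constant exploitation regret, yet forces $\Omega(\log K)$ regret on every lower-confidence-bound rule.

Our **second contribution**, the main result, is that certainty equivalence is universal (Sec. 4). In every round, its loss on an MDP $M$ is at most a constant times the total loss of any competitor on a finite list of MDPs. The constant and the list depend only on $M$. We assume nothing about $\mathrm{Alg}^O$, data coverage, or uniqueness of the optimal policy.

Our **third contribution** gives the limits of this result (Sec. 4.2.4). The constant is $O(A^2)$ in Gaussian bandits, but is necessarily exponential in MDPs. With known rewards, universality is impossible in general, although it holds at almost every instance.

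**Closest Related Work.** Huang et al. (2022) and Huang and He (2023) obtain constant regret under high-probability regret guarantees for $\mathrm{Alg}^O$. In bandits, Jung et al. (2020) give two sufficient conditions for a free rider to have constant regret, with a different free rider for each. Their example of a learner that occasionally gives up is a precursor of our lower-bound constructions. In decoupled bandits (Avner et al., 2012; Rouyer and Seldin, 2020), the explorer is designed together with the exploiter. We replace these sufficient conditions by one that is also necessary. We do not improve their explicit polynomial constants.

In offline RL, pessimism can beat the plug-in rule when the data are promised to cover an optimal policy (Jin et al., 2021; Rashidinejad et al., 2021). For bandits with fixed sample counts, Xiao et al. (2021) show that greedy, pessimistic and optimistic rules are all nearly minimax, and that no rule is instance optimal. Our comparison covers adaptive data and MDPs, and it separates greedy from pessimistic rules.

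The closest proof idea is the competitive analysis of maximum likelihood (Acharya et al., 2017; Han and Shiragur, 2021). It bounds the error probability of a plug-in estimator by that of any competitor, times a factor that grows with the sample size. Such a factor can destroy constant regret, and the argument does not handle policies that tie in the fitted model. Our proof removes both obstacles.

## 2 Preliminary and Problem Formulation

**Tabular MDPs.** An MDP has $S$ states, $A$ actions, a fixed initial state $s_1$, and $H$ steps, after which it enters a terminal state. A *row* is a triple $z=(h,s,a)$, and $Z=SAH$ is the number of rows. Visiting $z$ gives a reward with law $\rho_z$ and mean $r_z$, and an independent next state with law $P_z$. A bandit is the case $H=1$.

Write $\mathrm{Sub}_M(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$ and $\mathrm{gap}_M(z)=V_h^*(s)-Q^*(z)$. If $z_h$ denotes the row visited at step $h$, then
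$$\mathrm{Sub}_M(\pi)=\sum_{h=1}^H\mathbb E_M^\pi[\mathrm{gap}_M(z_h)].\tag{1}$$
The distance between two rows is $|r-r'|+\|P-P'\|_1$. Suppose corresponding rows of $M$ and $M'$ are within $\varepsilon$, and one of the two models has mean rewards in $[0,1]$. The simulation lemma then gives
$$|\mathrm{Sub}_M(\pi)-\mathrm{Sub}_{M'}(\pi)|\le 2H^2\varepsilon.\tag{2}$$

**Model Classes.** An MDP has *margin* $\gamma\in(0,1/2]$ if all its rewards lie in $[\gamma,1-\gamma]$. Let $\mathcal M$ be the class of MDPs with some positive margin, which the learner does not know. This is the usual bounded-reward model with a strict bound. Any MDP with bounded rewards, including deterministic or Bernoulli rewards, belongs to $\mathcal M$ after rescaling.

We write $\mathcal M_r$ for the class with known deterministic rewards $r$ and arbitrary transitions.

**Performance Measure.** The algorithm $\mathrm{Alg}^O$ may be adaptive and randomized. An *exploiter* is a possibly randomized map from datasets to deterministic policies. Given $\mathrm{Alg}^O$, its regret is
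$$\mathrm{Regret}_K(\mathrm{Alg}^E;M)=\sum_{k=1}^K\mathbb E_M[\mathrm{Sub}_M(\pi_k^E)].$$
We call the regret *constant* if it is bounded in $K$. The bound may depend on $M$.

**Definition 2.1.** An algorithm $\mathrm{Alg}^O$ is *exploitable* on a class if some exploiter, possibly designed for $\mathrm{Alg}^O$, has constant regret on every instance of the class. An exploiter is *universal* on the class if it has constant regret on every instance behind every exploitable $\mathrm{Alg}^O$.

**Change of Measure.** Fix the true model $M$. For another model $M'$, let $g_z$ be the density of the absolutely continuous part of $\rho_z'\otimes P_z'$ with respect to $\rho_z\otimes P_z$. Let $\Lambda_{M'}(D)$ be the product of these densities over the observations in $D$. The rule by which $\mathrm{Alg}^O$ selects actions is the same in both models. Hence, as in Lai and Robbins (1985), every $F\ge0$ satisfies
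$$\mathbb E_M[\Lambda_{M'}(D_k)F(D_k)]\le\mathbb E_{M'}[F(D_k)].\tag{3}$$

Our lower bounds use one earlier result as a building block.

**Fact 2.2** (Huang et al., 2022, Thm. 4.1 and Appx. D.1). On every bandit with rewards in $[0,1]$, their UCB algorithm has regret $O(\log K)$, and their LCB exploiter has constant regret behind it.

## 3 Lower Bound of $\mathrm{Regret}(\mathrm{Alg}^E)$ under Pessimism

The following is the bandit form of the bonus condition of Huang et al. Their LCB exploiter satisfies it for every $\mathrm{Alg}^O$, by Hoeffding's inequality and a union bound.

**Condition 3.1 (Pessimism).** The exploiter computes indices $I_{k,i}$ from $D_k$ and plays an arm with the largest index. For every instance there are $B>0$ and $\alpha>1$ such that, for each $k\ge2$, with probability at least $1-Bk^{-\alpha}$,
$$\mu_i-B\sqrt{\log k/N_{k,i}}\le I_{k,i}\le\mu_i\quad\text{for all }i.$$
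Here $\mu_i$ is the mean of arm $i$ and $N_{k,i}$ is its count in $D_k$.

**Theorem 3.2.** For two-armed bandits in $\mathcal M$, there is an exploitable $\mathrm{Alg}^O$ with regret $O(\log K)$ on every instance, and an instance $M$, such that every exploiter satisfying Condition 3.1 has
$$\mathrm{Regret}_K(\mathrm{Alg}^E;M)\ge\tfrac14\log K-O(1).$$

A pessimist needs about $\log k$ samples before it trusts an arm. On a history that is already rare, far fewer samples suffice for the errors to be summable. Appx. A gives the proof.

## 4 Certainty Equivalence and Constant Regret

> **Algorithm 2 (Certainty Equivalence, CE).**
> 1. For each row, compute the empirical mean reward $\hat r_z$ and the empirical transition law $\hat P_z$. For an unvisited row, use $1/2$ and the uniform law.
> 2. Compute the optimal values $\hat Q,\hat V$ of this model.
> 3. Output a deterministic policy $\hat\pi$ that is greedy for $\hat Q$ at every state, breaking ties arbitrarily.

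### 4.1 Warm-Up: Gaussian Multi-Armed Bandits

In this subsection, rewards are Gaussian with unit variance and mean vector $\mu\in\mathbb R^A$.

**Theorem 4.1.** For every $\mu$ there is a set $\mathcal N(\mu)$ of at most $3\binom A2$ mean vectors such that, for all $\mathrm{Alg}^O$, $\mathrm{Alg}^E$ and $K$,
$$\mathrm{Regret}_K(\mathrm{CE};\mu)\le\mathrm{Regret}_K(\mathrm{Alg}^E;\mu)+3\sum_{\nu\in\mathcal N(\mu)}\mathrm{Regret}_K(\mathrm{Alg}^E;\nu).$$

*Proof.* For each pair with $\mu_i>\mu_j$, use affine coordinates in which $(\mu_i,\mu_j)=(1,0)$. Put in $\mathcal N(\mu)$ the three vectors that replace these two means by
$$(-\tfrac13,0),\qquad(\tfrac13,\tfrac23),\qquad(1,\tfrac43).$$
In each of them, arm $i$ loses at least $(\mu_i-\mu_j)/3$.

Suppose CE plays $j$ and the competitor plays a better arm $i$. In the same coordinates, the empirical means $x$ of arm $i$ and $y$ of arm $j$ satisfy $x\le y$. Choose the first vector if $x\le1/3$. Failing that, choose the third if $y\ge2/3$, and the second otherwise.

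Each coordinate of the chosen $\nu$ is at least as close to the empirical mean as the true coordinate is. Thus $\Lambda_\nu\ge1$, whatever the counts, and
$$\mathrm{Sub}_\mu(j)\le\mathrm{Sub}_\mu(i)+3\sum_{\nu\in\mathcal N(\mu)}\Lambda_\nu\,\mathrm{Sub}_\nu(i).$$
This inequality is trivial when $\mu_i\le\mu_j$. Take expectations, apply (3), and sum over rounds. ∎

### 4.2 Universality of Certainty Equivalence in Tabular MDPs

The warm-up charges each mistake of CE to a mistake of the competitor in a model that explains the data at least as well as the truth. In MDPs there are two difficulties.

First, the competitor's policy may tie with $\hat\pi$ in the empirical model. We would like to move a little further from the truth to break the tie, but empirical transitions can lie on the boundary of the simplex. Sec. 4.2.1 shows that a small change of rewards has the same effect.

Second, the alternative model must come from a finite list fixed in advance, although the counts of different rows can be arbitrarily unbalanced. Sec. 4.2.2 constructs the list row by row. Complete proofs are in Appx. B.

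#### 4.2.1 Certainty Equivalence as $\mathrm{Alg}^E$ and Its Property

Let $\delta_z=|\hat r_z-r_z|+\|\hat P_z-P_z\|_1$ be the error of row $z$. Note that $\delta_z\le3$.

**Lemma 4.2 (Overshoot).** Fix $M\in\mathcal M$, a dataset, and $\eta>0$. There are numbers $u_z$ with $|u_z|\le2\eta H^2\delta_z$ for which the following holds. Let $\bar M^h$ have the rows $(r_z,P_z)$ before step $h$, and the rows $(\hat r_z+u_z,\hat P_z)$ from step $h$ onward. Then every policy $\sigma$ satisfies
$$\mathrm{Sub}_M(\hat\pi)\le\mathrm{Sub}_M(\sigma)+\frac1\eta\sum_{h=1}^H\mathrm{Sub}_{\bar M^h}(\sigma).$$

The perturbation of a row is proportional to that row's own error. This matters because a well-sampled, accurate row cannot be moved without a large loss of likelihood.

#### 4.2.2 Choice and Analysis of the Alternative Models

At an inaccurate row, the true model explains the data poorly. The likelihood gained by fitting the data can pay for both the perturbation and the rounding to a finite list.

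**Lemma 4.3 (Finite List).** Let $M$ have margin $\gamma$, and let $0<\xi\le1/100$. For each row $z$ there is a set $\mathcal L_z$ of at most $(3S/\xi)^{S+2}$ pairs $(\rho',P')$. It contains the true pair, its rewards lie in $[\gamma/2,1-\gamma/2]$, and it has the following property almost surely under $M$. Whenever
$$\delta_z^2\ge100\xi\qquad\text{and}\qquad|u|\le\gamma\delta_z^2/100,$$
some member of $\mathcal L_z$ is within $4\xi$ of $(\hat r_z+u,\hat P_z)$ and has likelihood ratio at least $1$ on the observations at $z$.

#### 4.2.3 Main Results and Analysis

Lemma 4.2 needs a perturbation linear in $\delta_z$, whereas Lemma 4.3 permits only a quadratic one. We reconcile them by finding an interval of scales that contains none of the $Z$ row errors. Rows below the interval keep their true parameters, and rows above it are perturbed.

**Theorem 4.4.** Let $M\in\mathcal M$ have margin $\gamma$. Let $\Delta\in(0,1]$ be such that every suboptimal deterministic policy loses at least $\Delta$, and put $\theta=\gamma\Delta/(1600H^5)$. There is a finite set $\mathcal N(M)\subset\mathcal M$, with
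$$\log|\mathcal N(M)|=O\big(SZ^2\log(1/\theta)\big),$$
such that for every $\mathrm{Alg}^O$, every $\mathrm{Alg}^E$ and every round $k$,
$$\mathbb E_M[\mathrm{Sub}_M(\hat\pi_k)]\le\theta^{-Z-1}\sum_{M'\in\mathcal N(M)}\mathbb E_{M'}[\mathrm{Sub}_{M'}(\pi_k^E)].\tag{4}$$

Such a $\Delta$ always exists, since there are finitely many deterministic policies.

**Corollary 4.5.**

(i) CE is universal on $\mathcal M$.

(ii) Fix any $\mathrm{Alg}^O$ and any positive function $g$. If some exploiter has regret $O(g(K))$ on every $M\in\mathcal M$, then so does CE. The same holds for the expected loss in round $k$. All constants may depend on $M$.

(iii) Let $R_k=\sum_{t\le k}\mathrm{Sub}_M(\pi_t^O)$. Suppose that $\sum_k\Pr_M(R_k>\varepsilon k)<\infty$ for all $M\in\mathcal M$ and all $\varepsilon>0$. Then CE has constant regret on every $M\in\mathcal M$.

The high-probability logarithmic regret condition of Huang et al., imposed on $\mathcal M$, is a special case of (iii). By (i), CE also has constant regret behind the algorithm of Theorem 3.2.

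#### 4.2.4 Interpretation of the Results

Theorem 4.4 is consistent with the benefits of pessimism in offline RL. Those benefits use a promise that the data favor an optimal policy. Our competitor must succeed on every instance, including alternatives in which a poorly sampled action really is the best.

The constant in (4) is large. An exponential factor is unavoidable for any exploiter that does not know $\mathrm{Alg}^O$.

**Theorem 4.6.** There is $c>0$ such that the following holds for all large $d$, with $H=2$, $S=d+1$ and $A=d+2$. For every exploiter $G$ there are $\mathrm{Alg}^O$, $\mathrm{Alg}^E$, $K$, and an $M\in\mathcal M$ with $\gamma=1/8$ and $\Delta=1/(8d)$, such that
$$\mathrm{Regret}_K(G;M)>e^{cd}\sup_{M'\in\mathcal M}\mathrm{Regret}_K(\mathrm{Alg}^E;M').$$

Our proof of Theorem 4.4 perturbs rewards, which is not allowed in $\mathcal M_r$. There the competitor has fewer instances to handle, and the answer changes. Define *smoothed CE* to plan with the known rewards and the transitions
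$$\tilde P_z(s')=\frac{N_z(s')+1}{N_z+S},$$
where $N_z$ counts visits to $z$ and $N_z(s')$ counts those followed by $s'$.

**Theorem 4.7 (Known Rewards).**

(i) For $S=2$, $A=3$, $H=2$ and a suitable $r$, no exploiter is universal on $\mathcal M_r$. This remains true if we consider only algorithms $\mathrm{Alg}^O$ with regret $O(\log K)$ on every instance.

(ii) For all $S,A,H,r$ and Lebesgue-almost every transition kernel, smoothed CE satisfies (4) with a finite list in $\mathcal M_r$ and some instance-dependent constant. The exceptional set does not depend on $\mathrm{Alg}^O$ or on the competitor.

The proofs are in Appx. C and Appx. D.

## 5 Conclusion

For tabular MDPs with unknown, strictly bounded rewards, certainty equivalence achieves constant exploitation regret whenever any exploiter does, and pessimism does not. We leave three questions open. **(i)** The logarithm of the comparison constant lies between a linear and a polynomial function of the problem size, and its exact order is unknown. **(ii)** It would be useful to describe the exceptional set in Theorem 4.7 explicitly. **(iii)** Our proof changes rows independently, so it does not cover models whose rows share parameters.

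## Appendix A. Lower Bound for Pessimistic Algorithms

We prove Theorem 3.2.

**Step 1: Construction of $\mathrm{Alg}^O$.** Draw an integer $T$ with $\Pr(T\ge k)=1/k$ for all $k\ge1$. Through round $T$, follow the fixed schedule that pulls arm 2 exactly $\lfloor\sqrt{\log k}\rfloor$ times in the first $k$ rounds. In round $T+1$, pull the arm that the schedule does not prescribe, which reveals $T$. Then run UCB from scratch. By Fact 2.2, the regret is at most
$$\mathbb E\min\{T+1,K\}+O(\log K)=O(\log K).$$

**Step 2: Exploitability.** Let $F_k$ be the event that $D_k$ follows the schedule. Then $\Pr(F_k)=1/(k-1)$ for $k\ge2$. Consider the exploiter that plays the empirical best arm on $F_k$, and otherwise runs LCB on the UCB data.

The LCB phase has constant regret by Fact 2.2. If the gap is $\Delta>0$, Hoeffding's inequality bounds the remaining regret by
$$O(1)+\sum_{k\ge2}\frac2{k-1}\exp\Big(-\frac{\Delta^2}2\big\lfloor\sqrt{\log(k-1)}\big\rfloor\Big)<\infty.$$

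**Step 3: Regret of a pessimist.** In $M$, arms 1 and 2 pay $1/2$ and $3/4$ deterministically. In $M'$, arm 2 instead pays $3/4$ with probability $1/4$ and pays $1/4$ otherwise, so its mean is $3/8$.

On $F_k$ we have $\Lambda_{M'}\ge4^{-\sqrt{\log k}}$. By (3) and Condition 3.1 for $M'$,
$$\Pr_M(F_k,\ I_{k,2}>3/8)\le4^{\sqrt{\log k}}B'k^{-\alpha'}.$$
For large $k$, the event $F_k$ implies $N_{k,1}\ge k/2$. Condition 3.1 for $M$ then gives
$$\Pr_M(F_k,\ I_{k,1}\le3/8)\le Bk^{-\alpha}.$$
Both bounds are summable. The exploiter therefore plays arm 1 with probability at least $1/(k-1)$ minus a summable term, and each such play loses $1/4$. ∎

## Appendix B. Analysis of Certainty Equivalence

### B.1 Proof of Lemma 4.2

For a row $z$ at step $h$, define the Bellman residual
$$e_z=\hat Q(z)-r_z-P_z\hat V_{h+1}=\hat r_z-r_z+(\hat P_z-P_z)\hat V_{h+1}.$$
The first expression gives $|e_z|\le H$, and the second gives $|e_z|\le H\delta_z$.

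Let $M_t$ have the true transitions and the mean rewards $r+te$. Let $J_t(\pi)$ be the value of $\pi$ in $M_t$, which is affine in $t$. We have $M_0=M$. The function $\hat Q$ solves the Bellman optimality equations of $M_1$, so $\hat\pi$ is optimal in $M_1$. Therefore
$$
\begin{aligned}
\mathrm{Sub}_{M_{1+\eta}}(\sigma)
&\ge J_{1+\eta}(\hat\pi)-J_{1+\eta}(\sigma)\\
&=(1+\eta)[J_1(\hat\pi)-J_1(\sigma)]-\eta[J_0(\hat\pi)-J_0(\sigma)]\\
&\ge\eta[\mathrm{Sub}_M(\hat\pi)-\mathrm{Sub}_M(\sigma)].
\end{aligned}\tag{5}
$$

Let $W$ be the optimal value function of $M_{1+\eta}$. The rewards of $M_{1+\eta}$ and $M_1$ differ by at most $\eta H$, so $\|W-\hat V\|_\infty\le\eta H^2$. Set
$$u_z=\eta e_z+(\hat P_z-P_z)(\hat V_{h+1}-W_{h+1}).$$
Then $|u_z|\le2\eta H^2\delta_z$, and substitution gives
$$\hat r_z+u_z+\hat P_zW_{h+1}=r_z+(1+\eta)e_z+P_zW_{h+1}.$$

By backward induction, $\bar M^h$ and $M_{1+\eta}$ have the same optimal $Q$-function from step $h$ onward. In particular, they have the same gaps at step $h$. They also have the same transitions before step $h$, so $z_h$ has the same law in both models under $\sigma$. By (1),
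$$\mathrm{Sub}_{\bar M^h}(\sigma)\ge\mathbb E^\sigma_{M_{1+\eta}}[\mathrm{gap}_{M_{1+\eta}}(z_h)].$$
The right-hand sides sum over $h$ to $\mathrm{Sub}_{M_{1+\eta}}(\sigma)$. Combining this with (5) proves the lemma. ∎

### B.2 Proof of Lemma 4.3

We drop the subscript $z$.

**Step 1: The list.** Suppose $y=r$, or $y$ lies in the interior of the convex hull of the support of $\rho$. Then there is an exponential tilt
$$\rho_y(dv)=e^{\lambda v-\psi(\lambda)}\rho(dv)$$
with mean $y$, where $\lambda$ has the sign of $y-r$. The *base laws* are these tilts for $y\in r+\xi\mathbb Z$, together with the point mass at $1/2$.

A listed reward law is a mixture of a base law, with weight $1-w$, and a point mass at $x$, with weight $w$. Here $x\in\{\gamma/2,1-\gamma/2\}$ and $w\in\xi\mathbb Z\cap[0,1/2]$. A listed transition law is a normalized nonzero vector in $\{0,\dots,L\}^S$, where $L=\lceil S/\xi\rceil$. At step $H$ the transition is fixed.

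Take all such pairs and add the true pair. The total number is at most
$$(1/\xi+2)^2(L+1)^S+1\le(3S/\xi)^{S+2}.$$

**Step 2: Approximation.** If the row is unvisited, use the point mass at $y=1/2$ as the base law. Otherwise $\hat r$ almost surely lies in the convex hull of the support of $\rho$. If $\hat r=r$, take $y=r$. If not, move from $r$ toward $\hat r$ along $r+\xi\mathbb Z$, and let $y$ be the last point strictly before $\hat r$. In all cases the base law is listed, $|y-\hat r|\le\xi$, and $y\in[\gamma,1-\gamma]$.

Take $x=1-\gamma/2$ if $u\ge0$, and $x=\gamma/2$ otherwise. Then
$$0\le\frac u{x-y}\le\frac{2|u|}\gamma\le\frac{\delta^2}{50}<\frac12.$$
Let $w$ be $u/(x-y)$ rounded down to a multiple of $\xi$. The mixture has mean $y+w(x-y)$, which is within $2\xi$ of $\hat r+u$.

Let $P'(s)$ be proportional to $\lceil L\hat P(s)\rceil$. Then $P'\ge\frac L{L+S}\hat P\ge(1-\xi)\hat P$, so $\|P'-\hat P\|_1\le2\xi$. The total distance is at most $4\xi$.

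**Step 3: Likelihood.** For an unvisited row the ratio is $1$. For a visited row, $\lambda(\hat r-y)\ge0$. The average log-density of the tilt on the sample is therefore
$$\lambda\hat r-\psi(\lambda)\ge\lambda y-\psi(\lambda)=\mathrm{KL}(\rho_y\|\rho)\ge2(y-r)^2,$$
by Pinsker's inequality. Mixing lowers this by at most $-\log(1-w)\le2w$. The average log-ratio of the transitions is at least
$$\mathrm{KL}(\hat P\|P)+\log(1-\xi)\ge\tfrac12\|\hat P-P\|_1^2-2\xi.$$

Put $a=|y-r|$ and $b=\|\hat P-P\|_1$. Since $\xi\le\delta^2/100$ and $\delta\le3$, we have $a+b\ge\delta-\xi\ge\delta/2$. By Cauchy–Schwarz, $2a^2+b^2/2\ge\frac25(a+b)^2\ge\delta^2/10$. The average log-likelihood ratio is thus at least
$$\delta^2/10-2w-2\xi\ge\delta^2\big(\tfrac1{10}-\tfrac1{25}-\tfrac1{50}\big)>0.\qquad∎$$

### B.3 Proof of Theorem 4.4

Put $\xi=\theta^{2Z}/100$ and $\mathcal N(M)=\prod_z\mathcal L_z$. This set contains $M$, lies in $\mathcal M$, and has the stated size. Fix a dataset on which the conclusion of Lemma 4.3 holds.

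**Step 1: Choice of scale.** The $Z+1$ intervals $(\theta^{j+1},\theta^j]$, for $0\le j\le Z$, are disjoint. One of them contains no $\delta_z$. Call it $(\theta\tau,\tau]$, so that $\theta^Z\le\tau\le1$. Apply Lemma 4.2 with $\eta=\gamma\tau/(200H^2)$. This gives $|u_z|\le\gamma\tau\delta_z/100$.

**Step 2: Choice of rows.** For each $z$, we choose a member of $\mathcal L_z$ that is within $2\theta\tau$ of $(\hat r_z+u_z,\hat P_z)$ and has likelihood ratio at least $1$.

- If $\delta_z\le\theta\tau$, take the true pair. Its distance is at most $\delta_z+|u_z|\le2\theta\tau$.
- If $\delta_z>\tau$, then $\delta_z^2\ge100\xi$ and $|u_z|\le\gamma\delta_z^2/100$. Lemma 4.3 gives a pair at distance at most $4\xi\le\theta\tau$.

Let $M^h\in\mathcal N(M)$ have the true rows before step $h$ and the chosen rows from step $h$ onward. Then $\Lambda_{M^h}\ge1$, and each row of $M^h$ is within $2\theta\tau$ of the corresponding row of $\bar M^h$.

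**Step 3: Comparison.** By Lemma 4.2 and (2), every policy $\sigma$ satisfies
$$\mathrm{Sub}_M(\hat\pi)\le\mathrm{Sub}_M(\sigma)+\frac1\eta\sum_h\mathrm{Sub}_{M^h}(\sigma)+\frac{4H^3\theta\tau}\eta.$$
The last term equals $\Delta/2$. Since $\mathrm{Sub}_M(\hat\pi)$ is either zero or at least $\Delta$,
$$\mathrm{Sub}_M(\hat\pi)\le2\,\mathrm{Sub}_M(\sigma)+\frac2\eta\sum_h\mathrm{Sub}_{M^h}(\sigma).$$
Every model on the right lies in $\mathcal N(M)$ and has likelihood ratio at least $1$. Also $2+2H/\eta\le\theta^{-Z-1}$. Hence
$$\mathrm{Sub}_M(\hat\pi)\le\theta^{-Z-1}\sum_{M'\in\mathcal N(M)}\Lambda_{M'}\,\mathrm{Sub}_{M'}(\sigma).\tag{6}$$
Set $\sigma=\pi_k^E$, take expectations under $M$, and apply (3). ∎

### B.4 Proof of Corollary 4.5

Parts (i) and (ii) follow from (4), because the list is finite and does not depend on $k$.

For (iii), it suffices by (i) to exhibit one exploiter with constant regret. We extend the count-based rule of Jung et al.: at each step and state, play the action that $\mathrm{Alg}^O$ has taken there most often.

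Let $p$ be the smallest positive transition probability, let $\Delta_{\min}$ be the smallest positive gap, and put $c=(p/(2A))^H$. Consider the first $k$ episodes. Let $\mathcal E_k$ be the event that each row with $n\ge ck$ visits has led to each of its possible successors at least $pn/2$ times. By Hoeffding's inequality and a union bound over rows, successors and $n$, the failure probability of $\mathcal E_k$ is exponentially small in $k$.

On $\mathcal E_k$, induction on $h$ shows that every step-$h$ row reachable by the majority policy has at least $(k/A)(p/(2A))^{h-1}\ge ck$ visits. If this policy is suboptimal, then by (1) one such row has positive gap. The sum of the gaps along the $k$ trajectories is then at least $c\Delta_{\min}k$.

Again by (1), this sum minus $R_k$ is a martingale with bounded increments. By Azuma's inequality, the probability of a mistake is at most $\Pr(R_k>c\Delta_{\min}k/2)$ plus an exponentially small term. This is summable. ∎

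## Appendix C. Lower Bound for the Comparison Constant

We prove Theorem 4.6. Put $\beta=1/(144\sqrt d)$ and $c_0=8/144^2$.

**Step 1: Nominal MDPs.** The states are $0,\dots,d$. At step 1:

- action $i\in[d]$ pays $1/8$ and leads to state $i$;
- action *risky* pays $3/4$ and leads to a uniform state in $[d]$;
- action *safe* pays $3/4$ and leads to state $0$.

At step 2, all actions at state $0$ pay $1/2+3\beta$. At state $i\in[d]$, one action, called *coin $i$*, has an arbitrary reward law with mean $r_i$, and the other actions pay $1/8$. We call the members of $\mathcal M$ of this form *nominal*.

Let $\sigma_s$ play *safe*, and let $\sigma_r$ play *risky* followed by the coin. Write $\bar r$ for the average of the $r_i$. If all $r_i\ge1/8$, then $\sigma_s$ is optimal when $\bar r\le1/2+3\beta$, and $\sigma_r$ is optimal when $\bar r\ge1/2+3\beta$.

**Step 2: An ambiguous experiment.** Toss each coin $d$ times, obtaining the average $a_i$. If $a_i<1/2$, toss it $d$ more times. Let $\hat r_i$ be its overall average. Let $\mathcal X$ be the finite set of outcomes in which all rewards belong to $\{1/4,3/4\}$ and
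$$\frac1d\sum_ia_i\le\frac12+\beta,\qquad\frac1d\sum_i\hat r_i\ge\frac12+5\beta.$$

Let $M_0$ be the nominal MDP whose coins are uniform on $\{1/4,3/4\}$. By Khintchine's inequality,
$$\mathbb E\hat r_i-\tfrac12=\tfrac14\,\mathbb E|a_i-\tfrac12|\ge\frac1{16\sqrt{2d}}\ge6\beta.$$
The two averages defining $\mathcal X$ have variance $O(d^{-2})$. Chebyshev's inequality gives $\Pr_{M_0}(\mathcal X)\ge1/2$ for large $d$.

For $x\in\mathcal X$, let $M_x$ be the nominal MDP whose coins have the empirical laws of $x$, and put $\ell_x=\Pr_{M_x}(x)$. Every nominal $M'$ has two properties.

(a) If $\sigma_s$ is suboptimal in $M'$, then $\Pr_{M'}(\mathcal X)\le e^{-c_0d}$. Indeed, either some $r_i<1/8$, while $\mathcal X$ requires $a_i\ge1/4$, or $\bar r>1/2+3\beta$. Apply Hoeffding's inequality to the first $d$ tosses of that coin, or to the $d^2$ initial tosses of all coins.

(b) We always have $\Pr_{M'}(x)\le\ell_x$. If $\sigma_r$ is suboptimal in $M'$, then $\Pr_{M'}(x)\le\ell_xe^{-c_0d}$. Indeed, Pinsker's inequality gives
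$$\Pr_{M'}(x)\le\ell_x\exp\Big(-2d\sum_i(\hat r_i-r_i)^2\Big).$$
Suboptimality implies that some $r_i<1/8$ or that $\bar r<1/2+3\beta$. In either case the sum is at least $\min\{1/64,\,4d\beta^2\}=c_0/2$.

**Step 3: Verifying the other rows.** Fix a record $X_0$ of trajectories with no coin tosses. Choose it so that each reachable non-coin row appears at least $n$ times, with empirical law exactly equal to its nominal law. Let $\ell_0$ be the nominal probability of observing $X_0$ when its actions are played.

Under any $M'\in\mathcal M$, this probability is
$$\ell_0\exp\Big(-\sum_zN_z\,\mathrm{KL}(\text{nominal row }z\,\|\,\text{row }z\text{ of }M')\Big)\le\ell_0.$$
By Pinsker's inequality, we can take $n$ so large that it is at most $\ell_0e^{-d}$ unless all these rows of $M'$ are within $e^{-d}$ of nominal.

**Step 4: The algorithms.** For a set $\mathcal X'\subseteq\mathcal X$ chosen below, $\mathrm{Alg}^O$ plays the actions of $X_0$ and then runs the coin experiment, reaching coin $i$ by action $i$. Suppose it observes $X_0$, then only nominal first steps, and a coin outcome in $\mathcal X'$. In that case it *stalls*: it forever repeats a fixed policy whose trajectory is deterministic in nominal MDPs.

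As soon as one of these requirements fails, it runs UCB with the deterministic policies as arms, and $\mathrm{Alg}^E$ copies it. This branch has regret $o(K)$ uniformly over $\mathcal M$.

Take $K$ so large that any stall covers at least $K/2$ of the first $K$ episodes. Let $g(x)$ be the expected fraction of these episodes in which $G$ plays *safe*, in a nominal MDP, given the outcome $x$.

- If $g(x)\le1/2$ for all $x\in\mathcal X$, take $\mathcal X'=\mathcal X$, $M=M_0$ and $\ell=1$. During the stall, $\mathrm{Alg}^E$ plays $\sigma_s$.
- If $g(x)>1/2$ for some $x$, take $\mathcal X'=\{x\}$, $M=M_x$ and $\ell=\ell_x$. During the stall, $\mathrm{Alg}^E$ plays $\sigma_r$.

**Step 5: Comparison.** In $M_0$, every first action other than *safe* loses at least $3\beta$. In $M_x$, *safe* loses at least $2\beta$. In both cases,
$$\mathrm{Regret}_K(G;M)\ge\beta K\ell_0\ell/4.$$

Now take any $M'\in\mathcal M$. If one of its reachable non-coin rows is more than $e^{-d}$ from nominal, the stall has probability at most $\ell_0\ell e^{-d}$. Otherwise, compare $M'$ with the nominal MDP that has the same coins. By (2), policy losses differ by at most $8e^{-d}$, and (a) or (b) applies to that nominal MDP. In all cases,
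$$\mathrm{Regret}_K(\mathrm{Alg}^E;M')\le10K\ell_0\ell e^{-c_0d}+o(K).$$

The number $\ell$ ranges over a fixed finite set of positive values. For large $K$, the ratio of the two regrets is therefore at least $\beta e^{c_0d}/44$, which exceeds $e^{c_0d/2}$ for large $d$.

Finally, $M_0$ and $M_x$ have margin $1/8$. Their suboptimal deterministic policies lose at least $\min\{2\beta,1/(8d)\}$, which equals $1/(8d)$ for large $d$. ∎

## Appendix D. Analysis for Known Rewards

### D.1 Proof of Theorem 4.7(i)

**Step 1: The MDPs.** At step 1, the three actions pay $5/8$, $3/8$ and $1/8$. At step 2, the good state pays $3/4$ and the bad state pays $1/4$, whatever the action. Action $a$ *succeeds*, meaning that it reaches the good state, with probability $p_a$. The values of the first actions satisfy
$$v_3\le v_1,\qquad v_2-v_1=\tfrac12\big(p_2-p_1-\tfrac12\big).$$
Our $\mathrm{Alg}^O$ always takes the same action at step 2.

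For $\ell\ge3$ and $m\ge1$, put $q_\ell=1/2-1/\ell$ and $n=2\ell m^2$. The record $X_{\ell,m}$ consists of $n$ plays of action 1, of which exactly the first $nq_\ell$ succeed, followed by $m$ successful plays of action 2.

Fix an exploiter $G$. Give it $X_{\ell,m}$ followed by $t$ failures of action 3, and average its probability of playing action 1 over $0\le t<T$. Say that the record has *type 1* if this average is at least $1/2$ for infinitely many $T$. Otherwise it has *type 2*, and the average is below $1/2$ for all large $T$.

**Step 2: Choice of records.** We choose records $X_j$ with strictly increasing $n$, an instance $p^\circ$ with $p_3^\circ=0$, and an action $a^\circ$, such that
$$\sum_j\frac{\Pr_p(X_j)}{\Pr_{p^\circ}(X_j)}<\infty\quad\text{whenever }a^\circ\text{ is suboptimal under }p.\tag{7}$$
Here $\Pr_p(X)$ is the probability of the outcomes in $X$, given its actions.

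*Case 1: for some $\ell$, infinitely many $X_{\ell,m}$ have type 1.* Take these records, $p^\circ=(q_\ell,1,0)$ and $a^\circ=2$. The ratio in (7) is $e^{-n\,\mathrm{kl}(q_\ell,p_1)}p_2^m$, where $\mathrm{kl}$ is the Bernoulli divergence. It is summable unless $(p_1,p_2)=(q_\ell,1)$, and in that case action 2 is optimal. Under $p^\circ$, action 1 loses $1/(2\ell)$.

*Case 2: otherwise.* Take type-2 records $X_{\ell,m_\ell}$ for $\ell=3,4,\dots$, with $m_\ell$ increasing. Let $p^\circ=(1/2,1/2,0)$ and $a^\circ=1$. If action 1 is suboptimal, then $p_1<1/2$. The ratio in (7) is at most
$$2^m\big[(2p_1)^{q_\ell}(2-2p_1)^{1-q_\ell}\big]^n.$$
The bracket tends to $\sqrt{4p_1(1-p_1)}<1$, and $m/n\to0$, so (7) holds. Under $p^\circ$, actions 2 and 3 lose at least $1/4$.

In both cases there is $\kappa>0$ with the following property. For each $j$ and infinitely many $T$, the average loss of $G$ under $p^\circ$, during $T$ plays of action 3 after $X_j$, is at least $\kappa$.

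**Step 3: Construction of $\mathrm{Alg}^O$.** Put $\omega_j=1/\Pr_{p^\circ}(X_j)$. Choose $T_j\ge3$ with the property above, and so large that
$$\omega_j|X_j|/T_j\le2^{-j},\qquad\omega_j\le2^{-j}\log T_j,$$
where $|X_j|$ is the number of episodes in the record.

The algorithm draws $j\ge1$ with probability $\omega_j/T_j$, and $j=0$ with the remaining probability. If $j=0$, it plays action 3 once. If $j\ge1$, it plays the actions of $X_j$, and if the outcome is exactly $X_j$, it then stalls on action 3 for $T_j$ episodes. In every case it afterwards runs UCB from scratch on the three first actions, with returns divided by two.

The initial phase has bounded expected length. For $K\ge3$, the expected number of stalled episodes among the first $K$ is at most
$$\sum_j2^{-j}\log T_j\cdot\min\{1,K/T_j\}\le\log K.$$
Thus $\mathrm{Alg}^O$ has regret $O(\log K)$ on every instance.

**Step 4: Comparison.** The data reveal $j$ by the end of the initial phase. An exploiter can therefore play $a^\circ$ during the stall and LCB afterwards. Its regret during stalls is
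$$\sum_j\omega_j\Pr_p(X_j)\,\mathrm{Sub}_p(a^\circ),$$
which is finite for every $p$ by (7). Together with Fact 2.2, this shows that $\mathrm{Alg}^O$ is exploitable.

Under $p^\circ$, each $j$ contributes at least $(\omega_j/T_j)\Pr_{p^\circ}(X_j)\,T_j\kappa=\kappa$ to the total regret of $G$. That regret is therefore unbounded. ∎

### D.2 Proof of Theorem 4.7(ii)

**Step 1: The exceptional set.** Let $\Theta$ be the product of the transition simplices, and let $\Theta^\circ$ be its relative interior. For deterministic policies $\pi$ and $\sigma$, let $f(Q)$ be the value of $\pi$ minus the value of $\sigma$ under the kernel $Q$. This polynomial is affine in each row. Put $U=\{Q\in\Theta^\circ:f(Q)>0\}$.

For a nonempty set $Y$ of rows and a rational open ball $B$ in the remaining coordinates, define
$$U_{Y,B}=\{Q_Y:Q\in U,\ Q_{Y^c}\in B\}.$$
Projections of semialgebraic sets are semialgebraic, and the boundary of a semialgebraic set has measure zero (Bochnak et al., 1998, Ch. 2). Call $P\in\Theta^\circ$ *regular* if $P_Y\notin\partial U_{Y,B}$ for all $\pi,\sigma,Y,B$. These are countably many conditions, so almost every $P$ is regular.

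Fix a regular $P$. Suppose that $\bar P\in\overline U$ and $\bar P_Y=P_Y$. For every rational ball $B$ containing $\bar P_{Y^c}$, the point $P_Y$ lies in the closure of $U_{Y,B}$, and hence in $U_{Y,B}$. Since $U$ is open, we obtain the following property, which is also immediate for empty $Y$:

(∗) There are $Q\in U$ with $Q_Y=P_Y$ whose remaining rows are rational and arbitrarily close to those of $\bar P$.

**Step 2: A finite list.** Enumerate as $Q^1,Q^2,\dots$ the kernels in $\Theta^\circ$ each of whose rows is either rational or equal to the corresponding row of $P$. We claim that some integer $J$ has the following property. Whenever smoothed CE outputs a policy $\pi$ that is suboptimal for $P$, and $\sigma$ is optimal for $P$, some $j\le J$ satisfies
$$\mathrm{Sub}_{Q^j}(\sigma)>0\qquad\text{and}\qquad\Lambda_{Q^j}\ge1/J.$$

Suppose not, and take a counterexample for each $J$. Along a subsequence, $\pi$ and $\sigma$ are fixed, the smoothed kernels $\tilde P$ converge to some $\bar P$, and each count $N_z$ either stays bounded or tends to infinity.

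We have $f(\tilde P)\ge0>f(P)$ and $\tilde P\in\Theta^\circ$. Because $f$ is affine in each row, $f(\tilde P)$ equals the average of $f$ over any small box centered at $\tilde P$. If $f\le0$ on such a box, then $f$ would vanish on it, and hence everywhere, contradicting $f(P)<0$. Thus $\tilde P\in\overline U$, and so $\bar P\in\overline U$.

Let $Y=\{z:\bar P_z=P_z\}$. By (∗), some enumerated $Q\in U$ satisfies $Q_Y=P_Y$ and
$$\mathrm{KL}(\bar P_z\|Q_z)<\mathrm{KL}(\bar P_z\|P_z)\qquad\text{for all }z\notin Y.$$
Now consider
$$\log\Lambda_Q=\sum_zN_z\sum_{s'}\hat P_z(s')\log\frac{Q_z(s')}{P_z(s')}.$$
Rows in $Y$ contribute zero, and rows with bounded counts contribute a bounded amount. For every other row, $\hat P_z\to\bar P_z$, so its contribution is eventually positive. Hence $\Lambda_Q$ is bounded away from zero. Also $\mathrm{Sub}_Q(\sigma)\ge f(Q)>0$. For large $J$ this contradicts the choice of the counterexamples, which proves the claim.

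**Step 3: Conclusion.** Take the list $\{P,Q^1,\dots,Q^J\}$. Let $\kappa>0$ be a lower bound on every positive loss of a deterministic policy in these models. Whenever smoothed CE is suboptimal for $P$, every deterministic $\sigma$ has $\Lambda_Q\,\mathrm{Sub}_Q(\sigma)\ge\kappa/J$ for some listed $Q$. Indeed, use $Q=P$ if $\sigma$ is suboptimal for $P$, and use the claim otherwise.

This gives (6) for smoothed CE, with the constant $HJ/\kappa$. Taking expectations and applying (3) completes the proof. ∎
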